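# Recommender systems and the value of incomplete user data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Wright (2026) derive the limiting value of a personalized recommender system trained on complete data. We ask how much of that value can be secured from finitely many users whose ratings are missing independently of their values, when the target user's own history is observed. The answer depends on one index: the sum, over all groups of conditioning items, of the group's degrees of freedom divided by the number of users who rated both the group and the target item. With one target item and any pattern of missing ratings, the minimax welfare loss has the order of the square root of this index, provided the index is below a cutoff. The cutoff is at least $1/(C+1)$ with $C$ conditioning items, and it cannot be removed. The constants depend only on payoffs. We extend the result, with an adjusted cutoff, to many target items whose raters have proportional patterns. We also find the exact constant for very large catalogs with symmetric payoffs, equal counts and sufficiently small losses.

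**Keywords:** recommender system, personalized recommendations, missing data, minimax regret.

## 1 Introduction

Digital platforms learn what to recommend from very incomplete records. A typical user rates a small part of the catalog. As a platform conditions its recommendations on longer histories, it therefore finds fewer previous users who rated all the relevant items, and many more who rated only some. The value of personalization depends on what these partial records are worth.

Lee and Wright (2026) provide a framework for this question. Their platform observes a target user's ratings of $C$ conditioning items and recommends one of $I$ target items, or nothing. Their Proposition 1 identifies the expected utility reached by a consistent system at the user-optimal threshold. It assumes complete data, fixes $C$ and $I$, and lets the number of users tend to infinity. It does not say how much data is needed to approach that utility, or what happens when ratings are missing.

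We keep their unrestricted population of users and measure the worst-case shortfall from their limiting value. Previous users may have rated arbitrary subsets of the items, provided these subsets are independent of the ratings. The target user's history is fully observed.

We make three contributions. First, we replace the limit by matching finite-sample bounds. Take one target item, let conditioning item $c$ have $n_c$ possible ratings, and let $N_S$ count the users who rated the target and every item in $S$. Define

$$D=\sum_{S\subseteq\{1,\dots,C\}}\frac{\prod_{c\in S}(n_c-1)}{N_S}.$$

A simple system loses at most a constant times $\sqrt D$. Whenever $D\le 1/(C+1)$, no system improves on this order. The constants do not depend on $C$, the rating scales or the pattern of missing data. With many target items whose raters have proportional patterns, we determine the order of the loss below a cutoff that can also depend on $I$.

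Second, we examine how sharp the formula is. With symmetric payoffs, equal counts across targets, a very large catalog and sufficiently small losses, the minimax loss is $(1+o(1))\sqrt{2D\ln I}$. In the other direction, we construct data sets with $D\ge1$ whose loss tends to zero, so some cutoff is unavoidable.

Third, we obtain an exchange rate between data breadth and depth. Suppose items are rated independently and the required loss lies below the cutoff. A binary conditioning item rated with probability $q$ then multiplies the order of the required number of users by $1+1/q$. If incomplete histories are discarded, the multiplier is $2/q$.

Section 2 discusses earlier work, Section 3 presents the model and results, and Section 4 concludes. The proofs are collected in Appendix A.

## 2 Related Literature

Our starting point is Proposition 1 of Lee and Wright (2026). They also study finite samples under a majority rule with one target item. They report a Bayesian prediction rule for partial data in an online appendix, but confine their welfare analysis to complete data. Their distinction between breadth and depth is related to the across-user and within-user learning of Hagiu and Wright (2023).

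Our welfare criterion comes from the treatment-choice literature (Manski, 2004; Stoye, 2009). With complete data, $H$ histories, one target item and payoffs $\pm1$, the problem is binary classification on a finite set. Kontorovich and Pinelis (2019) characterize its minimax regret, which is asymptotic to $0.16997\ldots\times\sqrt{H/N}$ as $N/H\to\infty$. We do not improve that constant. Koch et al. (2026) study many covariate cells with independent Gaussian estimates. In these models, information about different histories separates. An incomplete record bears on many histories at once, so the separation fails.

The closest work on missing data is Sell, Berrett and Cannings (2024), from whom we take the idea of estimating each analysis-of-variance component from its available cases. They allow continuous features and some informative missingness. Their minimax bounds match up to polylogarithmic factors, and their constants may depend on the dimension. Our purpose is to determine the dependence on dimension, which turns a maximum over components into a weighted sum. Berrett (2024) characterizes asymptotic efficiency for a single linear functional. Polyanskiy, Suresh and Wu (2017) study recovery of a distribution under independent erasures, and the unbiased estimator they discuss corresponds to ours in that case. Their loss is the largest error in a single probability, whereas welfare adds errors across histories.

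A sum of reciprocal counts also appears in quantum tomography. Acharya et al. (2025) review the upper bound and nearly match it by perturbing the least observed directions. They keep these perturbations feasible through the noncommutativity of the observables, which is unavailable here.

Our lower bound combines integration by parts with a squared-cosine taper, both familiar from the van Trees inequality (Gill and Levit, 1995). It correlates decisions with a score, as in Cai, Wang and Zhang (2023). We add a dimension-free estimate showing that a Gaussian prior adapted to the missing-data pattern can be tapered into valid probabilities while barely changing at any one history.

## 3 Value of incomplete data

### 3.1 The model

**Statistical model**

Write $[C]=\{1,\dots,C\}$, where $C\ge0$. Conditioning item $c$ has $n_c\ge2$ possible ratings. The set of histories $\mathcal X$ has $H=\prod_c n_c$ elements. A user has a history $X$ and experiences $Y_1,\dots,Y_I\in\{-1,1\}$ with the target items. Their joint distribution $P$ is unrestricted, except that $P(X=x,Y_i=y)>0$ for all $x,i,y$.

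Trying an item pays $v(1)=v_1>0$ or $v(-1)=v_0<0$. Put $\bar v=\max\{v_1,-v_0\}$ and $\underline v=\min\{v_1,-v_0\}$. Action $0$, recommending nothing, pays zero. Define

$$u_0(x)=0,\qquad u_i(x)=\mathbb E\big[v(Y_i)\mathbf 1\{X=x\}\big],\qquad V(P)=\sum_x\max_{0\le i\le I}u_i(x).$$

Then $V(P)$ is the limiting value in Lee and Wright's Proposition 1. Their generic benchmark is the case $C=0$.

**Data**

The platform has records of $N$ independent draws $(X_j,(Y_{ij})_i)$ from $P$. It sees user $j$'s ratings on a set $A_j$ of conditioning items and a set $B_j$ of target items.

**Definition 1** *A design specifies the laws of the pairs $(A_j,B_j)$. These pairs are observed, independent across users, and independent of all ratings. The available counts are*

$$N_{i,S}=\sum_{j=1}^N\Pr(i\in B_j,\ S\subseteq A_j).$$

*The design is proportional if $N_{i,S}=N_i\pi_S$ for some numbers $N_i$ and $\pi_S$.*

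The platform knows the design. Any fixed pattern of missing entries is a design, and its counts can be read from the data. Every design with $I=1$ is proportional. So is a design with identically distributed pairs in which $A_j$ is independent of $B_j$.

**Recommender system**

A system maps the data and the target user's history $x$ to probabilities $\delta_i(x)$ of taking the actions $i=0,\dots,I$. The user follows the recommendation. The minimax welfare loss is

$$L=\inf_\delta\sup_P\Big\{V(P)-\sum_{x,i}u_i(x)\,\mathbb E\,\delta_i(x)\Big\}.$$

If $N_{i,[C]}=0$ for some $i$, then $L\ge\underline v/2$ however many users there are (Appendix A.1). We therefore assume $N_{i,[C]}>0$ unless stated otherwise.

For $S\subseteq[C]$, set

$$d_S=\prod_{c\in S}(n_c-1),\qquad K_S(x,z)=\prod_{c\in S}\big(n_c\mathbf 1\{x_c=z_c\}-1\big).$$

**Definition 2** *The available-case system chooses an action maximizing $\hat u_i(x)$, where $\hat u_0=0$ and*

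$$\hat u_i(x)=\frac1H\sum_{S\subseteq[C]}\frac1{N_{i,S}}\sum_{j:\ i\in B_j,\ S\subseteq A_j}v(Y_{ij})K_S(x,X_j).$$

The system estimates the interaction among the items in $S$ from every user who can reveal it.

### 3.2 Value of data in finite samples

Define $D_i=\sum_S d_S/N_{i,S}$, and number the target items so that $D_1\ge\dots\ge D_I$. With $\ell_k=1+\ln k$, let

$$\rho=\max_{1\le k\le I}\sqrt{D_k\ell_k},\qquad R=\max_i\frac{H/N_{i,[C]}}{D_i},\qquad \Lambda=1+\ln R.$$

The ratio $R$ measures how much incomplete histories reduce the index. Since $\sum_Sd_S=H$ and $N_{i,S}\ge N_{i,[C]}$, we have $1\le R\le H/d_{[C]}$. Hence

$$1\le\Lambda\le1+\sum_c\frac1{n_c-1}\le C+1,$$

and $\Lambda=1$ when histories are complete.

**Proposition 1** *There is a universal constant $\kappa>0$ such that the following hold for every design with $N_{i,[C]}>0$ for all $i$.*

1. *Under every $P$, the available-case system falls short of $V(P)$ by at most $\bar v\,(\sum_iD_i)^{1/2}$. If the design is proportional, it falls short by at most $3\bar v\rho$.*
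2. *For every $\gamma\in(0,1]$,*
$$L\ge\kappa\underline v\sqrt\gamma\,\min\{\rho,\ I^{-\gamma}\Lambda^{-1/2}\}.$$
3. *If no user rates more than one target item, or if every user rates either all target items or none, then*
$$L\ge\kappa\underline v\,\min\{\rho,\ \Lambda^{-1/2}\}.$$

In a proportional design, $L$ therefore has order $\rho$ whenever $\rho$ is below the applicable cutoff. With one target item, every design satisfies

$$\kappa\underline v\min\{\sqrt D,\ \Lambda^{-1/2}\}\le L\le\bar v\sqrt D.$$

With complete data and fixed payoffs, $L$ has order $\min\{1,\sqrt{H\ell_I/N}\}$ for all $N$, $H$ and $I$.

The proposition also tells us when Lee and Wright's value remains uniformly attainable as the environment grows. Fix the payoffs and keep $\Lambda$ bounded, as happens with bounded depth or complete histories. Suppose either that $I$ is bounded or that the designs are proportional and of a type in part (3). Then $L\to0$ if and only if $\rho\to0$.

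The main difficulty is the lower bound. A change in tastes at a single history leaves traces in many partial records. To conceal a change, we must move many histories together, in the directions the data observe least often. We must also keep every probability between zero and one, and this is the source of the cutoff.

**Example**

Take one binary conditioning item coded $\pm1$, one target item, and payoffs $\pm1$. Suppose $n$ users rated both items and $m$ others rated only the target. Then

$$\hat u_1(x)=\tfrac12\big(\overline Y_{n+m}+x\,\overline{XY}_n\big),\qquad D=\frac1{n+m}+\frac1n.$$

All users reveal the item's general appeal, but only complete users reveal whom it suits. As $m$ grows, $D$ falls from $2/n$ to $1/n$. Gains of this kind compound across conditioning items.

### 3.3 Value of data with a large catalog

When there are many target items to select from, the index determines the leading constant as well as the order.

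**Proposition 2** *Let $(v_1,v_0)=(1,-1)$. Consider a sequence of designs with positive counts $N_{i,S}$ that do not depend on $i$, and write $D$ for the common index. If $I\to\infty$, $\ln H=o(\ln I)$ and $H^2D\ln I\to0$, then*

$$L=(1+o(1))\sqrt{2D\ln I}.$$

*The available-case system attains this bound.*

For a fixed set of histories, the conditions reduce to $I\to\infty$ and $D\ln I\to0$. In this limit, two such designs with the same index are equally valuable to first order, however different their patterns of missing ratings.

### 3.4 The breadth and depth of incomplete data

Suppose each user rates conditioning item $c$ with probability $q_c>0$ and each target item with probability $\beta>0$, all independently.

**Corollary 1** *Let $(v_1,v_0)=(1,-1)$, and define*

$$\mathcal N(\varepsilon)=\frac{\ell_I}{\beta\varepsilon^2}\prod_{c=1}^C\Big(1+\frac{n_c-1}{q_c}\Big).$$

1. *Any $N\ge9\mathcal N(\varepsilon)$ guarantees $L\le\varepsilon$.*
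2. *If $\varepsilon<\kappa/(I\sqrt{C+1})$, then $L\le\varepsilon$ requires $N\ge\kappa^2\mathcal N(\varepsilon)$. When $\beta=1$, this holds for all $\varepsilon<\kappa/\sqrt{C+1}$.*
3. *For systems that discard users with incomplete histories, both statements hold with the product replaced by $\prod_c(n_c/q_c)$.*

Within this range, the saving from incomplete histories grows exponentially with depth. With nine binary items, each rated with probability one half, the two products are $3^9=19{,}683$ and $4^9=262{,}144$.

Pooling records can be more valuable still. Take one target item, payoffs $\pm1$ and $C\ge1$ binary conditioning items. One firm has $n\le2^C$ complete records, so $L\ge\kappa$ on its data. For each $c$, a second firm has $M$ records that omit only item $c$, so $L\ge1/2$ on its data. After pooling, Proposition 1 gives

$$L\le\sqrt{1/n+2^C/M}.$$

With enough partial records, the number of complete records needed for a given loss does not grow with depth. This super-additivity across data sets complements the super-additivity across items found by Lee and Wright.

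### 3.5 Limits of the index

The cutoff in Proposition 1 reflects a real effect. Abundant partial records, together with the nonnegativity of probabilities, can restrict interactions that are rarely observed.

**Proposition 3** *Let $I=1$ and $(v_1,v_0)=(1,-1)$, with an even number $C\ge2$ of binary conditioning items. For every integer $n\ge1$, there is a deterministic design with*

$$\frac{C+1}n\le D\le\frac{C+2}n\qquad\text{and}\qquad L\le\kappa'\Big(\frac{\ln C}n\Big)^{1/4},$$

*where $\kappa'$ is universal. The design has exactly $n$ complete records.*

Taking $n=C$ gives $D\ge1$ while $L\to0$. More precisely, $\Lambda$ has order $C$ in these designs. If $\rho=t/\sqrt C$, then $L/\rho=O\big((\ln C)^{1/4}t^{-1/2}\big)$. For general designs, the cutoff $\Lambda^{-1/2}$ therefore cannot be raised by more than a factor of order $\sqrt{\ln\Lambda}$.

## 4 Conclusion

For proportional designs, and below an explicit cutoff, we have determined how closely finite and incomplete data can approach the full value of personalization. What matters is how many users reveal each interaction. An assessment of a data-sharing arrangement should therefore record which combinations of items were rated, as well as how many users are covered.

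Our results concern worst-case populations and ratings that are missing independently of their values. Two gaps remain within that setting. For nonproportional designs, our bounds can differ by a factor of order $\sqrt I$ even below the cutoff. Above the cutoff they need not match. In particular, with independently missing ratings, we do not determine how many users are needed for a fixed loss as depth grows.

## A Appendix - Proofs of Propositions

### A.1 Proof of Proposition 1

**Proof.** Write $\langle\cdot\rangle$ for the uniform average over $\mathcal X$, and $M_A$ for uniform averaging over the coordinates outside $A$. The matrix $K_S/H$ is a tensor product of orthogonal projections. Its $c$-th factor projects onto constants if $c\notin S$, and onto their orthogonal complement if $c\in S$. Consequently,

$$\sum_SK_S(x,z)=H\mathbf 1\{x=z\},\qquad \langle K_S(x,\cdot)K_{S'}(x,\cdot)\rangle=d_S\mathbf 1\{S=S'\},$$

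and $M_AK_S(x,\cdot)=\mathbf 1\{S\subseteq A\}K_S(x,\cdot)$. Also $|K_S(x,z)|\le K_S(x,x)=d_S$. Define

$$h_{i,x}(z)=\frac1{D_i}\sum_S\frac{K_S(x,z)}{N_{i,S}}.$$

As a matrix in $(x,z)$, this is symmetric and positive definite, with unit diagonal and entries in $[-1,1]$. Orthogonality gives

$$\sum_j\mathbb E\big[\mathbf 1\{i\in B_j\}\langle(M_{A_j}h_{i,x})^2\rangle\big]=\frac1{D_i},\qquad \sum_zh_{i,x}(z)^2=\frac H{D_i^2}\sum_S\frac{d_S}{N_{i,S}^2}\le R.\tag{1}$$

We use two forms of Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10 and Corollary 2.6). Let $\Xi=\sum_j(\xi_j-\mathbb E\xi_j)$, where the $\xi_j$ are independent, $|\xi_j|\le\mu$ and $\sum_j\mathbb E\xi_j^2\le\nu$. Then, for $t>0$,

$$\Pr\big(\Xi>\sqrt{2\nu t}+\mu t/3\big)\le e^{-t}.\tag{2}$$

For $k$ such sums, with arbitrary dependence among them,

$$\mathbb E\max\{0,\Xi_1,\dots,\Xi_k\}\le\sqrt{2\nu\ln(k+1)}+\tfrac\mu3\ln(k+1).\tag{3}$$

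*Part (1).* We can write $H\hat u_i(x)=\sum_j\xi_j$, where

$$\xi_j=D_i\mathbf 1\{i\in B_j\}\,v(Y_{ij})\,(M_{A_j}h_{i,x})(X_j).$$

Since $\sum_SK_S(x,z)=H\mathbf 1\{x=z\}$, the estimator is unbiased. Moreover, $|\xi_j|\le\bar vD_i$ and $\sum_j\mathbb E\xi_j^2\le\bar v^2D_is_i(x)^2$, where

$$s_i(x)^2=\frac1{D_i}\sum_{S,S'}\frac{N_{i,S\cup S'}}{N_{i,S}N_{i,S'}}\,\mathbb E\big[K_S(x,X)K_{S'}(x,X)\big].$$

Orthogonality gives $\langle s_i^2\rangle=1$ for every $P$.

Put $e_i(x)=H(\hat u_i(x)-u_i(x))$. If $\hat\imath$ is the chosen action at $x$ and $i^*$ is optimal, then $H(u_{i^*}-u_{\hat\imath})\le e_{\hat\imath}-e_{i^*}$. Because $\mathbb Ee_{i^*}=0$, the loss is at most

$$\big\langle\mathbb E\max\{0,e_1,\dots,e_I\}\big\rangle.\tag{4}$$

Bounding the maximum by $(\sum_ie_i^2)^{1/2}$ and applying Jensen's inequality proves the first claim.

In a proportional design, the factor $N_i$ cancels from $s_i$, so $s_i=s$ for all $i$. For $\theta\ge2$, inequality (2) with $t=\theta\ell_k$ yields

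$$\Pr\big(e_k(x)>\theta\bar v\,[s(x)\rho+\rho^2/3]\big)\le e^{-\theta}k^{-2}.$$

Sum over $k$, integrate over $\theta$, and use $\langle s\rangle\le1$. This bounds (4) by $(2+2e^{-2})\bar v(\rho+\rho^2/3)$, which is at most $3\bar v\rho$ when $\rho\le2/3$. Otherwise, use the fact that the loss never exceeds $2\bar v$.

*Reduction to symmetric payoffs.* Let $\tau=-v_0/(v_1-v_0)$. Given ratings $Y_i'\in\{-1,1\}$, independently generate ratings $Y_i$ with

$$\Pr(Y_i=1\mid Y_i')=\tau+\min\{\tau,1-\tau\}Y_i'.$$

This preserves the support condition and gives $\mathbb E[v(Y_i)\mid Y_i']=\underline vY_i'$. A platform observing $Y'$ can simulate $Y$. Thus $L$ is at least $\underline v$ times its value for payoffs $\pm1$, which we assume from now on.

We first settle the case $N_{i,[C]}=0$ mentioned in Section 3.1. Choose independent full-support coordinates $X_c$ and functions $\phi_c$ such that each $\phi_c(X_c)$ is a fair sign. For $0<\theta<1$, let $\mathbb E[Y_i\mid X]=\pm\theta\prod_c\phi_c(X_c)$, and let the other targets be independent fair signs. The two populations generate the same data distribution. Averaged over them, every system earns zero, while $V$ equals $\theta/2$. Letting $\theta\uparrow1$ proves the claim.

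For parts (2) and (3), the following lemma supplies a bounded prior that behaves almost like a Gaussian one. We write $\partial_h$ for the derivative in direction $h$.

**Lemma 1** *Let $(h_x(z))_{x,z\in\mathcal X}$ be symmetric and positive definite, with unit diagonal and $\sum_zh_x(z)^2\le R$. Let $\Lambda=1+\ln R$, $k\ge1$, $b>0$, $0<a\le1/4$ and $0<\sigma\le ab/\sqrt{\Lambda+\ln k}$. There is a random vector $g\in(-b,b)^{\mathcal X}$ with the following property. For each $x$, there are functions $W_x$ and $G_x$ of $g$ such that $G_x\sim N(0,\sigma^2)$,*

$$\mathbb E[g(x)F(g)]=\sigma^2\mathbb E[\partial_{h_x}F(g)]-\mathbb E[W_xF(g)]\tag{5}$$

*for every polynomial $F$, and*

$$\mathbb EW_x^2+\mathbb E(G_x-g(x))^2\le4a^2\sigma^2/k.\tag{6}$$

*(Proof of Lemma 1.)* Define

$$\eta(t)=\begin{cases}1,&|t|\le b/2,\\ \cos^2\!\big(\pi(|t|-b/2)/b\big),&b/2<|t|<b,\\0,&|t|\ge b,\end{cases}$$

and put $\psi=-\ln\eta$ on $(-b,b)$. The function $\eta$ is even and log-concave, with a Lipschitz derivative. The product $\eta\psi''$ equals $2\pi^2/b^2$ for $b/2<|t|<b$ and zero for $|t|<b/2$.

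Let $G$ be a centered Gaussian vector with covariance $\sigma^2h_x(z)$. Give $g$ the density $f$ proportional to the density of $G$ times $\prod_z\eta(g(z))$. Fix $x$ and write $\partial=\sigma^2\partial_{h_x}$. Inside the cube,

$$T:=-\partial\ln f=g(x)+W_x,\qquad W_x:=\sigma^2\sum_zh_x(z)\psi'(g(z)).$$

The density has compact support and a Lipschitz gradient, so $\int\partial(fF)=0$ and $\int\partial^2f=0$. The first identity is (5). The second gives

$$\mathbb ET^2=\mathbb E\,\partial T=\sigma^2+\sigma^4\sum_zh_x(z)^2\,\mathbb E\psi''(g(z)).$$

Taking $F=g(x)$ in (5) gives $\mathbb E[Tg(x)]=\sigma^2$. Expanding $W_x^2=(T-g(x))^2$, we obtain

$$\mathbb EW_x^2+\sigma^2-\mathbb Eg(x)^2=\sigma^4\sum_zh_x(z)^2\,\mathbb E\psi''(g(z)).\tag{7}$$

The density of $g(z)$ is proportional to the $N(0,\sigma^2)$ density times $\eta(t)w_z(t)$, where

$$w_z(t)=\mathbb E\Big[\prod_{z'\ne z}\eta(G(z'))\ \Big|\ G(z)=t\Big]>0.$$

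Marginals of log-concave functions are log-concave (Prékopa, 1973). Thus $w_z$ is even and log-concave, and hence nonincreasing in $|t|$. This has two consequences.

First, $g(x)$ is symmetric, and $|g(x)|$ is stochastically smaller than $|G(x)|$. The quantile coupling gives $G_x\sim N(0,\sigma^2)$ with the same sign as $g(x)$ and $|G_x|\ge|g(x)|$. Therefore

$$\mathbb E(G_x-g(x))^2\le\sigma^2-\mathbb Eg(x)^2.$$

Second, let $p=\Pr(|G(z)|>b/2)$. Then $p\le e^{-b^2/(8\sigma^2)}\le(ekR)^{-2}$. Comparing $w_z(t)$ with $w_z(b/2)$ on either side of $b/2$ gives

$$\mathbb E\psi''(g(z))\le\frac{2\pi^2}{b^2}\cdot\frac p{1-p}\le\frac4{b^2kR}.$$

The right side of (7) is at most $4\sigma^4/(b^2k)\le4a^2\sigma^2/k$, proving (6). $\square$

*Part (2).* There is a universal $c_0\in(0,0.4)$ such that the maximum of zero and $k$ independent standard normals has expectation at least $c_0\sqrt{\ell_k}$. Set $a=c_0/14$. Fix $k\le I$, and let

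$$b=\frac1{2k},\qquad\sigma=a\min\Big\{\sqrt{D_k},\ \frac b{\sqrt{\Lambda+\ln k}}\Big\}.$$

Draw $g_1,\dots,g_k$ independently from Lemma 1, using the matrix $h_{i,x}(z)$ for $g_i$. Define

$$P_g(x,y)=\frac1{H2^I}\Big(1+\sum_{i\le k}g_i(x)y_i\Big).$$

Histories are uniform. Item $i\le k$ has conditional mean payoff $g_i(x)$, and every other item has conditional mean zero. Relative to $g=0$, user $j$'s record has likelihood ratio

$$\mathcal L_j=1+\sum_{i\in B_j,\ i\le k}Y_{ij}(M_{A_j}g_i)(X_j)\in[1/2,3/2].\tag{8}$$

Fix a system and a history $x$. For $i\le k$, let

$$Z_i=\sigma^2\sum_j\mathbf 1\{i\in B_j\}\frac{Y_{ij}(M_{A_j}h_{i,x})(X_j)}{\mathcal L_j}.$$

Given $g$, the summands are independent, centered and bounded by $2\sigma^2$. Changing measure to $g=0$ and using (1), their second moments sum to at most $2\sigma^4/D_i\le2a^2\sigma^2$. Also $\sigma\sqrt{\ell_k}\le a/2$. Hence (3) gives

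$$\mathbb E\max\{0,Z_1,\dots,Z_k\}\le2a\sigma\sqrt{\ell_k}+\tfrac23\sigma^2\ell_k\le3a\sigma\sqrt{\ell_k}.$$

The recommendation probability $F_i(g)=\mathbb E_0[\delta_i(x)\prod_j\mathcal L_j]$ is a polynomial in $g$. Differentiating with respect to $g_i$ gives $\sigma^2\partial_{h_{i,x}}F_i=\mathbb E_g[\delta_i(x)Z_i]$. Apply (5) to each $g_i$, conditional on the others, and use $\sum_i\delta_i(x)\le1$. The system's expected payoff at $x$ satisfies

$$\sum_{i\le k}\mathbb E[g_i(x)F_i(g)]\le\mathbb E\max\{0,Z_1,\dots,Z_k\}+\mathbb E\max_i|W_{i,x}|\le5a\sigma\sqrt{\ell_k},$$

because (6) implies $\mathbb E\max_i|W_{i,x}|\le2a\sigma$.

The variables $G_{i,x}$ are independent across $i$. By (6), the optimal expected payoff at $x$ satisfies

$$\mathbb E\max\{0,g_1(x),\dots,g_k(x)\}\ge c_0\sigma\sqrt{\ell_k}-2a\sigma.$$

Averaging over $x$, the expected loss is at least $(c_0-7a)\sigma\sqrt{\ell_k}$. Since $\Lambda+\ln k\le\Lambda\ell_k$,

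$$L\ge\frac{ac_0}2\min\Big\{\sqrt{D_k\ell_k},\ \frac b{\sqrt\Lambda}\Big\}.\tag{9}$$

Let $k^*$ attain the maximum defining $\rho$, and take $k=\lceil(k^*)^\gamma\rceil$. Then $D_k\ge D_{k^*}$, $\ell_k\ge\gamma\ell_{k^*}$ and $b\ge1/(4I^\gamma)$. This proves part (2).

*Part (3).* Suppose first that $|B_j|\le1$ for all $j$. Repeat the preceding argument with $k=k^*$, $b=1/2$ and

$$P_g(x,y)=\frac1{H2^I}\prod_{i\le k}\big(1+g_i(x)y_i\big).$$

The conditional means and (8) are unchanged, so (9) holds with $b=1/2$.

Now suppose that users rate all targets or none, with $I\ge2$. All targets have the same index $D$ and the same functions $h_x$. Let $m=\lfloor\log_2I\rfloor$, so that $m\ge\ell_I/3$. Draw $g_1,\dots,g_m$ independently from Lemma 1 with

$$k=1,\qquad b=\tfrac12,\qquad\sigma=a\min\Big\{\sqrt{mD},\ \frac1{2\sqrt\Lambda}\Big\}.$$

Give each user a hidden pair $(J,\omega)\in[m]\times\{-1,1\}$ with

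$$\Pr(X=x,J=t,\omega)=\frac{1+\omega g_t(x)}{2mH}.$$

Label $2^m$ targets by $\alpha\in\{-1,1\}^m$ and set $Y_\alpha=\omega\alpha_J$. The remaining targets are independent fair signs. Item $\alpha$ has conditional mean $m^{-1}\sum_t\alpha_tg_t(x)\in(-1/2,1/2)$. The optimal payoff at $x$ is $m^{-1}\sum_t|g_t(x)|$, whose expectation is at least $(\sqrt{2/\pi}-2a)\sigma$ by (6).

Reveal $(J_j,\omega_j)$ whenever $B_j\ne\emptyset$, which can only help the platform. Such a record has likelihood ratio $\mathcal L_j=1+\omega_j(M_{A_j}g_{J_j})(X_j)$. Define

$$Z_t=\sigma^2\sum_j\mathbf 1\{B_j\ne\emptyset,\ J_j=t\}\frac{\omega_j(M_{A_j}h_x)(X_j)}{\mathcal L_j}.$$

The summands are independent and centered given $g$, and (1) gives $\mathbb EZ_t^2\le2\sigma^4/(mD)\le2a^2\sigma^2$.

Let $\hat\alpha$ be the label of the item recommended at $x$, or zero if no labeled item is recommended. Applying (5) to $F=\mathbb E_g\hat\alpha_t$ gives

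$$\mathbb E[g_t(x)\hat\alpha_t]\le\mathbb E|Z_t|+\mathbb E|W_{t,x}|\le4a\sigma.$$

Averaging over $t$ and $x$, we obtain $L\ge(\sqrt{2/\pi}-6a)\sigma\ge\sigma/2$. Since $mD\ge\rho^2/3$, part (3) follows. ■

### A.2 Proof of Proposition 2

**Proof.** The designs are proportional. By (3), (4) and $\langle s\rangle\le1$, the available-case system loses at most

$$\sqrt{2D\ln(I+1)}+\tfrac D3\ln(I+1)=(1+o(1))\sqrt{2D\ln I}.$$

For the lower bound, fix $\theta\in(0,1)$. Put $k=\lfloor I/H\rfloor$ and $\Delta=\sqrt{2(1-\theta)D\ln k}$. The assumptions give $\ln k\sim\ln I$ and $H\Delta\to0$.

Reserve disjoint blocks of $k$ targets, one for each history $x$. Independently choose a uniform item $\iota(x)$ from each block. Writing $h_x$ for the common function $h_{i,x}$, define

$$P_\iota(z,y)=\frac1{H2^I}\Big(1+\Delta\sum_xh_x(z)y_{\iota(x)}\Big).$$

This is a full-support distribution once $H\Delta<1$. Item $\iota(z)$ has mean $\Delta$ at history $z$, so $V(P_\iota)\ge\Delta$. Every chosen item has conditional mean at most $\Delta$, and all other items have mean zero. It suffices to show that, at every history, any system recommends a chosen item with probability tending to zero uniformly.

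Fix histories $x$ and $z$. Let $Q$ be $P_\iota$ with the term for $x$ deleted, so that $Q$ does not depend on $\iota(x)$. User $j$'s likelihood ratio for $P_\iota$ against $Q$ is $1+\xi_j$, where

$$\xi_j=\Delta\mathbf 1\{\iota(x)\in B_j\}\frac{Y_{\iota(x),j}(M_{A_j}h_x)(X_j)}{\mathcal L_j^Q}.$$

Here $\mathcal L_j^Q\ge1-H\Delta$ is the likelihood ratio for $Q$ against the uniform distribution. Under $Q$, the $\xi_j$ are independent, centered and uniformly $o(1)$. By (1),

$$\sum_j\mathbb E_Q\xi_j^2\le\frac{\Delta^2}{(1-H\Delta)D}=(2(1-\theta)+o(1))\ln k.$$

Taylor's theorem gives $(1+\xi_j)^{1+\theta}\le1+(1+\theta)\xi_j+(1+o(1))\theta(1+\theta)\xi_j^2/2$. Thus

$$\mathbb E_Q\prod_j(1+\xi_j)^{1+\theta}\le k^{\theta(1+\theta)(1-\theta)+o(1)}.$$

By Hölder's inequality,

$$\mathbb E_{P_\iota}\delta_{\iota(x)}(z)\le k^{\theta(1-\theta)+o(1)}\big(\mathbb E_Q\delta_{\iota(x)}(z)\big)^{\theta/(1+\theta)}.$$

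The average of $\mathbb E_Q\delta_{\iota(x)}(z)$ over $\iota(x)$ is at most $1/k$. Apply Jensen's inequality and sum over $x$. The probability of recommending a chosen item at $z$ is at most $Hk^{-\theta^3/(1+\theta)+o(1)}$, which tends to zero. Hence $L\ge(1-o(1))\Delta$. Letting $\theta\downarrow0$ completes the proof. ■

### A.3 Proof of Corollary 1

**Proof.** The counts are $N_{i,S}=N\beta\prod_{c\in S}q_c$. The design is proportional, and summing over $S$ gives $\rho^2=\varepsilon^2\mathcal N(\varepsilon)/N$. Part (1) follows from Proposition 1(1). Since $\Lambda\le C+1$, part (2) follows from Proposition 1(2) with $\gamma=1$, and from Proposition 1(3) when $\beta=1$.

Discarding incomplete histories amounts to replacing $(A_j,B_j)$ by $(\emptyset,\emptyset)$ whenever $A_j\ne[C]$. Every count then equals $N\beta\prod_cq_c$, and the same argument proves part (3). ■

### A.4 Proof of Proposition 3

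**Proof.** Code histories by $\{-1,1\}^C$. Take $n$ complete users. For each set $A$ of size $C-2$, add $M$ users who rated exactly $A$ and the target. Then

$$\frac{C+1}n\le D\le\frac{C+1}n+\frac{2^C}M,$$

so $M\ge2^Cn$ gives the stated range for $D$. Put $\varepsilon=(\ln C/n)^{1/4}$. We may assume $\varepsilon\le1$, since $L\le2$.

Let $\mathcal AQ$ collect the marginals of $(X_A,Y)$ under a distribution $Q$, over all $|A|=C-2$. Using only the incomplete users, choose a distribution $\tilde P$ for which $\mathcal A\tilde P$ is nearest to the empirical marginals. Define

$$\mathcal F=\{Q\ge0:\mathcal AQ=\mathcal A\tilde P\}.$$

Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints, with a constant depending only on the constraint matrix. Thus the $\ell_1$ distance from $P$ to $\mathcal F$ is at most a constant depending on $C$ times $\|\mathcal AP-\mathcal A\tilde P\|$. The latter is at most twice the error in the empirical marginals. We can therefore choose $M$ so large that $\mathbb E\operatorname{dist}(P,\mathcal F)\le\varepsilon$ for all $P$.

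We next show that $\mathcal F$ has a small net. Let $\chi(x)=\prod_cx_c$. For $Q\in\mathcal F$, all Fourier coefficients of $Q(\cdot,y)-\tilde P(\cdot,y)$ of degree at most $C-2$ vanish. Hence

$$Q(x,y)-\tilde P(x,y)=2^{-C}\chi(x)(\alpha_y+\theta_y\cdot x),\qquad|\alpha_y|\le2.$$

Let $\Theta_y\subset\mathbb R^C$ be the set of resulting vectors $\theta_y$. Nonnegativity of $Q$ implies

$$\sup_{\theta\in\Theta_y}\theta\cdot(-\chi(x)x)\le2^C\tilde P(x,y)+2.$$

Since $C$ is even, $x\mapsto-\chi(x)x$ is a bijection. Averaging over $x$ gives $\mathbb E\sup_{\Theta_y}\theta\cdot\zeta\le3$ for a uniform sign vector $\zeta$.

By convexity, the same bound holds after multiplying the coordinates of $\zeta$ by any numbers in $[-1,1]$. Conditioning on the absolute values of a standard Gaussian vector $G$ now gives

$$\mathbb E\sup_{\Theta_y}\theta\cdot G\le3\,\mathbb E\max_c|G_c|\le3\sqrt{2\ln(2C)}.$$

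Sudakov's inequality states that $\varepsilon$ times the square root of the logarithm of the Euclidean $\varepsilon$-covering number is at most a universal constant times this expectation (Ledoux and Talagrand, 1991, Theorem 3.18). For $Q,Q'\in\mathcal F$,

$$\|Q-Q'\|_1\le\sum_y\big(|\alpha_y-\alpha_y'|+\|\theta_y-\theta_y'\|_2\big).$$

Thus $\mathcal F$ has an $\varepsilon$-net in $\ell_1$ whose logarithmic size is at most $\kappa_1\ln C/\varepsilon^2$, with $\kappa_1$ universal.

For each net point, take a recommendation policy that is optimal there. A policy's payoffs under $P$ and $Q$ differ by at most $\|P-Q\|_1$. One of these policies therefore loses at most $2\varepsilon+2\operatorname{dist}(P,\mathcal F)$ under $P$.

Select the policy with the highest average payoff among the $n$ complete users, who are independent of the net. Hoeffding's maximal inequality bounds the expected cost of this selection by $\sqrt{2\kappa_1\ln C/(n\varepsilon^2)}$. In total,

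$$L\le4\varepsilon+\sqrt{\frac{2\kappa_1\ln C}{n\varepsilon^2}}=(4+\sqrt{2\kappa_1})\,\varepsilon.\qquad\blacksquare$$
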